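# A One-Derivative Proof of the Support-Sampling Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ users favors some of $m$ items, and that we probe $s$ users chosen uniformly and independently. How large must $s$ be for us to report, with probability at least $1-\delta$, every item of support at least $pn$ and no item of support below $(p-\varepsilon)n$, where $0<\varepsilon<p\le 1$? Lin and Wong answered this question for their algorithm SUPPORT-SAMPLING by combining two Chernoff bounds. We give a short, self-contained proof of their theorem that takes one derivative, integrates a linear function, and treats both kinds of error together. The proof shows that $s\ge\frac{8p}{\varepsilon^2}\ln\frac m\delta$ is enough, so the second term of their sample size can be dropped. One more paragraph covers sampling without replacement when $s\le n$.

**Keywords:** frequent item mining, random sampling, likelihood ratio

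## 1 Introduction

In HIDDEN FREQUENT ITEM MINING, introduced by Lin and Wong [6], a user's favorite items can be learned only through a costly query. Their algorithm SUPPORT-SAMPLING queries $s$ random users and returns the items favored by at least a fraction $\theta=p-\varepsilon/2$ of them. Their main theorem [6, Theorem 1] states that, for $0<\varepsilon<p\le1$, the sample size

$$s=\max\Big\{\frac{8p}{\varepsilon^2}\ln\frac m\delta,\ \frac{12(p-\varepsilon)}{\varepsilon^2}\ln\frac m\delta\Big\}\tag{1}$$

separates frequent from infrequent items with probability at least $1-\delta$.

**Connections with Existing Proofs.** The proof in [6] quotes one Chernoff bound for missed items and another for wrongly returned items, and then reconciles the two exponents by a case analysis. All the analytic work lies inside the quoted bounds. The shortest self-contained route we know in the literature first bounds a binomial tail in terms of relative entropy and then estimates that entropy by a Taylor expansion (Section 2.3).

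**Proof Idea.** Take a sample that gives the wrong verdict on an item. The item's true frequency and its sample frequency then lie on opposite sides of $\theta$. Sliding the true frequency to $\theta$ therefore moves it toward the sample frequency, which makes the observed answers more likely. One derivative shows that they become at least $e^{s\varepsilon^2/(8p)}$ times more likely. Their total probability after the slide is at most $1$, so before the slide it was at most $e^{-s\varepsilon^2/(8p)}$.

**Contributions.** We prove the theorem of [6] from first principles, using only the first term of (1). The proof needs no concentration inequality, moment generating function, relative entropy or Taylor expansion. It covers all $0<\varepsilon<p\le 1$, including a range in which an intermediate lemma of [6] fails (Remark 2). The tail estimate we obtain is classical, as is the idea of comparing likelihoods. Our contribution is the shorter derivation.

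## 2 Related Work

### 2.1 Sampling for Frequent Items

Mining a random sample at a lowered threshold goes back to Toivonen [12]. Riondato and Upfal [9] bound the required sample size through the VC-dimension. Sarmasarkar, Reddy and Karamchandani [10] study a sequential version in which each sample reveals one item. These works concern other sample sizes or other algorithms, whereas we keep the algorithm and the guarantee of [6].

### 2.2 Proofs of Chernoff's Bound

The usual proof of the Chernoff–Hoeffding bounds [2, 4] applies Markov's inequality to an exponential moment. Mulzer [8] surveys this proof and four others. The stability argument of Steinke and Ullman [11] and the combinatorial argument of Kuszmaul [5] avoid exponential moments. Both lose constant factors in the exponent, whereas (1) prescribes its constants.

### 2.3 The Likelihood Ratio Method

The closest earlier work is Chen's likelihood ratio method [1] and the encoding argument of Morin, Mulzer and Reddad [7]; see also [8, Section 3.4]. We take from them the comparison of each outcome's probability under two biases. The derivative we use is the standard Bernoulli score function, which also underlies differential inequalities in reliability theory and percolation [3, Section 2.5].

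To reach our Theorem 1 along the route presented in [8], one proceeds as follows.

1. Show that the likelihood ratio is monotone in the count, and evaluate it at the threshold to obtain a relative entropy [8, Section 3.4].
2. Transfer the bound to the other tail [8, Corollary 4.1].
3. Bound the relative entropy from below by a quadratic, using a power series or Taylor's theorem [8, Corollaries 4.2–4.3 and the proof of Corollary 4.4].
4. Minimize the resulting exponent over the possible frequencies of the item.

Our Lemma 1 replaces these four steps with one. It estimates the likelihood ratio of an arbitrary wrong outcome directly, so the worst count and the worst frequency never have to be identified. The direction of the error also plays no role.

## 3 Problem Definition

There is a set $\mathcal U$ of $n$ users and a set $\mathcal T$ of $m$ items. Each user favors a fixed subset of $\mathcal T$, of any size, which one query reveals. We write $\mathrm{support}(t)$ for the number of users favoring $t$, and call $\mathrm{support}(t)/n$ the *frequency* of $t$. Throughout,

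$$0<\varepsilon<p\le 1,\qquad 0<\delta\le1,\qquad \theta=p-\varepsilon/2\in(0,1).$$

The following two definitions are those of [6].

**Definition 1 (Classification of items).** An item of frequency $f$ is *frequent* if $f\ge p$, and *infrequent* if $f<p-\varepsilon$.

**Definition 2 ($\varepsilon$-approximation guarantee).** An output *fails* if it omits a frequent item or contains an infrequent one. An algorithm achieves the *$\varepsilon$-approximation guarantee* if its output fails with probability at most $\delta$.

## 4 Algorithm

### 4.1 Support-Sampling (SS)

Given an integer $s\ge1$, the algorithm SS of [6] draws $s$ users uniformly and independently and queries each of them. It returns the items that are favored in at least $\theta s$ of the draws.

**Notation.** The *answer string* of an item $t$ is the string $b\in\{0,1\}^s$ whose $i$th bit records whether the $i$th drawn user favors $t$. For a string $b$ with $k$ ones, put

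$$w_b(x)=x^k(1-x)^{s-k}.$$

This is the probability of $b$ for an item of frequency $x$, and $\sum_b w_b(x)=1$. We call $b$ *misleading for $t$* if $t$ is frequent and $k<\theta s$, or if $t$ is infrequent and $k\ge\theta s$. Thus SS fails exactly when some item has a misleading answer string.

### 4.2 Analysis of Support-Sampling

**Proof strategy.** We bound the probability of a single misleading string, and then sum over strings and items. The proofs are in the Appendix.

**Lemma 1.** *If $b$ is misleading for an item of frequency $f\in(0,1)$, then*

$$w_b(f)\le e^{-s\varepsilon^2/(8p)}\,w_b(\theta).$$

**Theorem 1.** *For every integer $s\ge1$, SUPPORT-SAMPLING with $s$ independent uniform draws fails with probability at most $m\,e^{-s\varepsilon^2/(8p)}$. It therefore achieves the $\varepsilon$-approximation guarantee whenever*

$$s\ge\frac{8p}{\varepsilon^2}\ln\frac m\delta,$$

*and in particular with the sample size (1), rounded up.*

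**Remark 1 (Sample size).** The second term of (1) is the larger one when $p>3\varepsilon$. For the default input of [6], namely $p=0.1$, $\varepsilon=0.02$, $\delta=0.05$ and $m=10^7$, dropping it lowers $s$ from 45,874 to 38,228.

**Remark 2 (Large $\varepsilon$).** Lemma 2 of [6] applies a Chernoff bound with relative deviation $\varepsilon/(2(p-\varepsilon))$. That bound is stated for deviations below $1$, which requires $\varepsilon<2p/3$, and outside this range the lemma can fail.

For example, take $p=0.5$, $\varepsilon=0.499$, $n=2000$ and $m=2$. Let all users favor the first item, and let exactly one user also favor the second. The second item is infrequent, and it is returned with probability at least $2000^{-s}>e^{-8s}$. The lemma asserts an upper bound of $e^{-s\varepsilon^2/(12(p-\varepsilon))}<e^{-20s}$. Theorem 1 shows that the main theorem of [6] is nevertheless correct.

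### 4.3 Sampling without Replacement

The pseudocode and proofs of [6] use independent draws, while the accompanying description speaks of sampling without replacement. Lemma 1 settles this second reading too.

**Proposition 1.** *For $1\le s\le n$, Theorem 1 also holds when the $s$ users are drawn uniformly without replacement.*

If the required sample size exceeds $n$, one can query all $n$ users and make no error. The only extra ingredient in Proposition 1 is a case of Maclaurin's inequality, whose classical smoothing proof we include. Hoeffding [4, Theorem 4] gives a more general comparison of the two sampling schemes.

## 5 Conclusion

The guarantee of SUPPORT-SAMPLING follows from the fact that misleading answers become more likely as an item's frequency moves to the threshold. Measuring this effect over the last $\varepsilon/2$ of the move gives the exponent $s\varepsilon^2/(8p)$ for both kinds of error.

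## A Appendix: Proofs

*Proof (Lemma 1).* Let $b$ have $k$ ones. Since $b$ is misleading, $\theta$ lies between $f$ and $k/s$, and $|f-\theta|\ge\varepsilon/2$. Move $x$ at unit speed from $f$ to $\theta$, and hence toward $k/s$. Because

$$\frac{d}{dx}\ln w_b(x)=\frac{s\,(k/s-x)}{x(1-x)},$$

the value $\ln w_b(x)$ increases throughout the move, at a rate of at least $s|\theta-x|/x$. During the last $\varepsilon/2$ of the move we have $x\le\theta+\varepsilon/2=p$. Counting only this last stretch, with $y=|\theta-x|$, gives

$$\ln w_b(\theta)-\ln w_b(f)\ \ge\ \int_0^{\varepsilon/2}\frac{sy}{p}\,dy\ =\ \frac{s\varepsilon^2}{8p}.\qquad\square$$

*Proof (Theorem 1).* An item of frequency $0$ or $1$ always receives the correct verdict. For an item of frequency $f\in(0,1)$, Lemma 1 bounds the probability of a misleading answer string by

$$\sum_{b\text{ misleading}}w_b(f)\ \le\ e^{-s\varepsilon^2/(8p)}\sum_{b}w_b(\theta)\ =\ e^{-s\varepsilon^2/(8p)}.$$

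Summing over the $m$ items bounds the failure probability by $m\,e^{-s\varepsilon^2/(8p)}$. This is at most $\delta$ when $s\ge\frac{8p}{\varepsilon^2}\ln\frac m\delta$. $\square$

*Proof (Proposition 1).* As before, it suffices to consider one item of frequency $f\in(0,1)$. Give weight $\theta/f$ to each user who favors it and weight $(1-\theta)/(1-f)$ to every other user. These weights are positive and have average $1$. The product $L$ of the sampled weights equals $w_b(\theta)/w_b(f)$, where $b$ is the answer string. By Lemma 1, $L\ge e^{s\varepsilon^2/(8p)}$ whenever $b$ is misleading. By Markov's inequality and a sum over the items, it remains to show that $\mathbf E[L]\le1$.

If the weights are not all $1$, choose two users with weights $a<1<c$. As a function of these two weights, $\mathbf E[L]$ has the form $A+B(a+c)+Cac$ with $C\ge0$. Replace $a$ and $c$ by the positive weights $1$ and $a+c-1$. This preserves their sum and increases their product by $(1-a)(c-1)$, so $\mathbf E[L]$ does not decrease. Each replacement increases the number of weights equal to $1$. After at most $n$ replacements all weights are $1$, and then $L=1$. Hence the original expectation is at most $1$. $\square$
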